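\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\title{A Second-Moment Proof of the Data-Driven Guarantee for Distributionally Robust Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear chance constraint can be enforced over all distributions with a given mean and covariance by one second-order cone constraint; however, these moments usually have to be estimated. Comden, Zamzam, and Bernstein showed that explicit margins added to the sample moments compensate for the estimation error. Their proof uses exponential concentration of the sample moments, a confidence region, and a division of the allowed risk into two parts. This paper gives a proof that needs none of the three. By symmetry, a standardized prediction error has second moment at most one, and Cantelli's inequality then gives the guarantee. The same argument allows smaller margins and any number of samples. As in the original proof, the decision is fixed and the probability includes the randomness of the samples. An example shows that neither qualification can be dropped.
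\end{abstract}

\section{Introduction}

A chance constraint limits the probability that a decision violates a random inequality. When the distribution is unknown, a common remedy is to impose the limit for every distribution with the correct mean and covariance. If these moments come from data, then the limit must also account for unrepresentative samples. The main theorem of Comden, Zamzam, and Bernstein \cite[Theorem 2]{czb} gives a convex constraint that does so without asking the practitioner for a confidence level. Our purpose is to give a simpler proof of that theorem.

\subsection{Chance Constraints with Estimated Moments}

The reformulation for known moments is due to \cite{eoo,ce}. For estimated moments, \cite{ce} protects against every point of a confidence region built from the bounds of \cite{stc}, which in turn rest on McDiarmid's inequality. Confidence regions are also used in \cite{dy} and, recently, in \cite{mlt}. The proof in \cite{czb}, the only proof of their theorem that we know of, imports the region of \cite{ce} and charges its failure probability to the allowed risk.

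A different line of work treats a future observation as one more sample and uses exchangeability. In this way, Saw, Yang, and Mo \cite{sym} obtained a Chebyshev inequality with estimated moments, which \cite{svg} extended to vectors. The closest results to ours are the one-sided inequalities of Troffaes and Basu \cite{tb}, who add a range-dependent offset to the sample standard deviation, and of Priore and Oishi \cite{po}, who apply theirs to chance-constrained control. We borrow both the symmetry argument and the idea of an offset from this literature.

These inequalities, however, concern a future observation from the distribution that generated the data. The theorem of \cite{czb} concerns every distribution with the same two moments, including unbounded ones, and such an observation need not be exchangeable with the samples. Our additional step is to use symmetry to bound a \emph{second moment} instead of a tail probability. That moment is the same throughout the family, so it can be evaluated at the sampling distribution.

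\subsection{Advantage of a Second-Moment Argument}

Table \ref{tab} compares the two proofs of the finite-sample guarantee. Substituting a sharper variance bound, such as that of \cite{mp}, into the original proof would still leave a concentration theorem to prove and two risks to balance. The argument here removes both steps.

\begin{table}[ht]
\centering
\caption{Ingredients of the finite-sample guarantee.}\label{tab}
\begin{tabular}{|p{0.2\textwidth}||p{0.36\textwidth}|p{0.3\textwidth}|}
\hline
\textbf{Step} & Proof in \cite{czb} & This paper \\ \hline\hline
Variance error & Exponential bound from \cite{ce,stc} & Symmetry of $N+1$ samples \\ \hline
Mean error & Exponential bound from \cite{ce,stc} & Cauchy--Schwarz inequality \\ \hline
Violation & Cantelli's inequality over a confidence region & Cantelli's inequality for one random variable \\ \hline
Combining risks & Total probability and a tuned confidence level & Not needed \\ \hline
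\end{tabular}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item We give a self-contained proof of \cite[Theorem 2]{czb}, with its hypotheses and constants, that uses no exponential concentration inequality.
\item We show that the same proof justifies a less conservative constraint with no tuning parameter and no minimum sample size.
\item We separately recover the high-confidence statement that arises inside the original proof, so that no guarantee established there is lost.
\item We show that two stronger readings of the phrase ``conservative approximation'' in the original statement are false.
\end{enumerate}

\section{Distributionally Robust Chance Constraints}

Consider a distribution $P^*$ on $\mathbb{R}^n$ with mean $\bmu^*$ and finite covariance $\bS^*$. Write $\mathcal{P}(\bmu^*,\bS^*)$ for the set of all distributions with these two moments. Given $\alpha\in(0,1)$, the constraint of interest on a decision $\bx\in\mathbb{R}^n$ is:
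\begin{equation}\label{eq:drcc}
\inf_{P\in\mathcal{P}(\bmu^*,\bS^*)}\Pr(\ba^\intercal\bx\le0\mid\ba\sim P)\ge1-\alpha.
\end{equation}
Throughout, $k:=\sqrt{(1-\alpha)/\alpha}$. If $Z$ has mean zero and variance at most one, then Markov's inequality gives Cantelli's inequality:
\begin{equation}\label{eq:cantelli}
\Pr(Z>k)\le\frac{\E[(kZ+1)^2]}{(k^2+1)^2}\le\frac1{k^2+1}=\alpha.
\end{equation}
The following known lemma identifies the limit of the data-driven constraint. For completeness, it is proved in Appendix \ref{app:known}.

\begin{lemma}[\cite{eoo,ce}]\label{lem:known}
Constraint \eqref{eq:drcc} holds if and only if
\[
G(\bx):=\bmu^{*\intercal}\bx+k\sqrt{\bx^\intercal\bS^*\bx}\le0.
\]
\end{lemma}

\section{Data-Driven Guarantees}

The data are independent samples $\ba_1,\dots,\ba_N$ from $P^*$, summarized by:
\[
\hat\bmu_N:=\frac1N\sum_{i=1}^N\ba_i,\qquad
\hat\bS_N:=\frac1N\sum_{i=1}^N(\ba_i-\hat\bmu_N)(\ba_i-\hat\bmu_N)^\intercal.
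\]
We are also given a set $\hat{\mathcal S}$ that contains the support of $P^*$. Its radius along $\bx$ is the convex function:
\[
r(\bx):=\frac12\sup_{\mathbf b,\mathbf b'\in\hat{\mathcal S}}|(\mathbf b-\mathbf b')^\intercal\bx|.
\]
We consider only decisions with $r(\bx)<\infty$, since the others never satisfy the constraints below. This is no restriction when $\hat{\mathcal S}$ is bounded.

\subsection{General Guarantees}

The method of \cite{czb} replaces \eqref{eq:drcc} with the following constraints, which are convex in $(\bx,\mathbf y)\in\mathbb{R}^n\times\mathbb{R}^2$ for positive scalars $\phi_N$ and $\kappa_N$:
\begin{equation}\label{eq:surrogate}
\hat\bmu_N^\intercal\bx+\phi_Nr(\bx)+\kappa_Nk\|\mathbf y\|_2\le0,\qquad
\sqrt{\bx^\intercal\hat\bS_N\bx}\le y_1,\qquad
\sqrt{2\phi_N}\,r(\bx)\le y_2.
\end{equation}
Taking $y_1$ and $y_2$ as small as possible shows that $\bx$ is feasible exactly when:
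\[
G_N(\bx):=\hat\bmu_N^\intercal\bx+\phi_Nr(\bx)+\kappa_Nk\sqrt{\bx^\intercal\hat\bS_N\bx+2\phi_Nr(\bx)^2}\le0.
\]

\begin{theorem}[{\cite[Theorem 2]{czb}}]\label{thm:main}
Let $\alpha\in(0,1)$, $p>2$, and
\begin{equation}\label{eq:size}
N>\left(2+\sqrt{2\ln(4/\alpha)}\right)^p.
\end{equation}
Set
\[
\kappa_N:=\left(1-\frac4\alpha\exp\left(-(N^{1/p}-2)^2/2\right)\right)^{-1/2},\qquad
\phi_N:=N^{1/p-1/2}.
\]
\begin{enumerate}
\item[(i)] The constraints \eqref{eq:surrogate} conservatively approximate \eqref{eq:drcc}. That is, for every fixed $\bx$, every $P\in\mathcal{P}(\bmu^*,\bS^*)$, and $\ba\sim P$ independent of the samples,
\begin{equation}\label{eq:guarantee}
\Pr\left(\ba^\intercal\bx\le G_N(\bx)\right)\ge1-\alpha,
\end{equation}
where the probability is over $\ba$ and the samples. In particular, the probability that $\bx$ is feasible for \eqref{eq:surrogate} and $\ba^\intercal\bx>0$ is at most $\alpha$.
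\item[(ii)] The constraints \eqref{eq:surrogate} approach \eqref{eq:drcc} as $N\to\infty$. That is, almost surely $G_N\to G$, uniformly on every set on which $\|\bx\|_2$ and $r(\bx)$ are bounded, and the limiting constraint $G(\bx)\le0$ is equivalent to \eqref{eq:drcc}.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement in \cite{czb} does not define ``conservative approximation.'' Its proof fixes $\bx$ and, through Lemma 3 of that paper, takes the total probability over the sample-dependent confidence region and the new observation. Part (i) writes out the resulting guarantee. Section \ref{sec:example} shows that the guarantee does not extend to every realization of the samples, or to arbitrary decisions selected from those samples.
\end{remark}

The proof rests on the following scalar lemma. It says that a prediction error standardized by the sample moments nearly meets the hypotheses of \eqref{eq:cantelli}. See Appendix \ref{app:main} for the deduction of the theorem.

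\begin{lemma}\label{lem:key}
Let $N\ge1$ and $r>0$. Let $v_1,\dots,v_N$ be independent and identically distributed in an interval of length $2r$, with mean $\mu$ and variance $\sigma^2$. Define:
\[
\hat\mu:=\frac1N\sum_{i=1}^Nv_i,\qquad
\hat\sigma^2:=\frac1N\sum_{i=1}^N(v_i-\hat\mu)^2,\qquad
s:=\sqrt{\hat\sigma^2+\frac{4r^2}N}.
\]
Let $v$ be any random variable, bounded or not, that is independent of the samples and has mean $\mu$ and variance $\sigma^2$. Then $T:=(v-\hat\mu)/s$ satisfies:
\[
\E[T^2]\le1,\qquad \E[T]\le\frac1{\sqrt N}.
\]
\end{lemma}

The proof is in Appendix \ref{app:key}.

The only properties of the constants needed for part (i) are $\kappa_N\ge1$ and $\phi_N\ge3/\sqrt N$. Thus, the proof also covers the constants of \cite[Corollary 5]{czb}. It further shows that the margins can be reduced and $p$ removed.

\begin{corollary}\label{cor}
Define:
\[
H_N(\bx):=\hat\bmu_N^\intercal\bx+\left(k+\frac1{\sqrt N}\right)\sqrt{\bx^\intercal\hat\bS_N\bx+\frac{4r(\bx)^2}N}.
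\]
With $H_N$ in place of $G_N$, the guarantee \eqref{eq:guarantee} holds for every $N\ge1$, and the convergence in Theorem \ref{thm:main}(ii) remains true. The function $H_N$ is convex, and $H_N\le G_N$ under \eqref{eq:size}.
\end{corollary}

\begin{proof}
The guarantee is \eqref{eq:tail} in Appendix \ref{app:main}, which does not use \eqref{eq:size}, and the comparison is \eqref{eq:compare}. Convergence follows as for $G_N$. The square root is the Euclidean norm of a pair of nonnegative convex functions, so it is convex.
\end{proof}

\subsection{Recovering the Confidence Statement}

An intermediate step in \cite{czb} also bounds the probability of drawing samples that wrongly certify a given decision. Our proof of Theorem \ref{thm:main} bypasses this step. Because it is another reasonable meaning of ``conservative,'' we give it a short proof as well.

We use the scalar form of Hoeffding's inequality \cite[Theorem 2]{hoeffding}. For $\phi>0$, the average of $N$ independent, identically distributed variables in an interval of length $L>0$ exceeds its expectation by more than $\phi L/2$ with probability at most $e^{-N\phi^2/2}$. The same bound holds for the lower tail.

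\begin{proposition}\label{prop}
Under the hypotheses of Theorem \ref{thm:main}, let $\delta:=4\exp(-(N^{1/p}-2)^2/2)$ and $\epsilon:=(\alpha-\delta)/(1-\delta)$, both of which lie in $(0,\alpha)$. For every fixed $\bx$, the following implication holds with probability at least $1-\delta$ over the samples: if $G_N(\bx)\le0$, then $\bx$ satisfies \eqref{eq:drcc}, even with $\epsilon$ in place of $\alpha$.
\end{proposition}

\begin{proof}
Use the notation of Lemma \ref{lem:key} for $v_i:=\ba_i^\intercal\bx$ and $r:=r(\bx)$, and put $\phi:=\phi_N<1$. We claim that, with probability at least $1-3e^{-N\phi^2/2}\ge1-\delta$,
\begin{equation}\label{eq:conf}
|\hat\mu-\mu|\le\phi r,\qquad \sigma^2\le\hat\sigma^2+2\phi r^2.
\end{equation}
This suffices, because \eqref{eq:conf} gives $\mu+\kappa_Nk\sigma\le G_N(\bx)$, where $\kappa_Nk=\sqrt{(1-\epsilon)/\epsilon}$, and Lemma \ref{lem:known} then applies at level $\epsilon$.

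The claim is trivial for $r=0$. Otherwise, shift and scale so that $r=1$ and $v_i\in[-1,1]$. By Hoeffding's inequality, the first bound fails with probability at most $2e^{-N\phi^2/2}$. The second is automatic unless $\sigma^2>2\phi$. In that case $\mu^2\le1-\sigma^2<(1-\phi)^2$, so $0\le(v_i-\mu)^2\le(2-\phi)^2\le2(2-\phi)$. Hence, outside one more event of probability at most $e^{-N\phi^2/2}$,
\[
\hat\sigma^2=\frac1N\sum_{i=1}^N(v_i-\mu)^2-(\hat\mu-\mu)^2\ge\sigma^2-\phi(2-\phi)-\phi^2=\sigma^2-2\phi.\qedhere
\]
\end{proof}

\section{Example: Limits of the Guarantee}\label{sec:example}

\subsection{Setup}

Fix $\alpha\in(0,1)$, $p>2$, and $q\in(\alpha,1)$. Take $N$ large enough that \eqref{eq:size} holds and $\phi_N+\kappa_Nk\sqrt{2\phi_N}\le1$. Under $P^*$, let the $n$ coordinates be independent, each equal to $1$ with probability $q$ and to $-1$ otherwise. Take $\hat{\mathcal S}=[-1,1]^n$, so that $r(\mathbf e_j)=1$ for each coordinate vector $\mathbf e_j$.

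Let $E_j$ be the event that coordinate $j$ equals $-1$ in all $N$ samples. These events are independent, and each has probability $(1-q)^N>0$.

\subsection{Results}

On $E_j$, we have $G_N(\mathbf e_j)=-1+\phi_N+\kappa_Nk\sqrt{2\phi_N}\le0$; however, $\mathbf e_j$ has violation probability $q>\alpha$ under $P^*$. Thus, even for $n=1$, feasibility for \eqref{eq:surrogate} does not imply \eqref{eq:drcc} with probability one.

Next, let $\hat\bx:=\mathbf e_j$ for the first $j$ such that $E_j$ occurs, and let $\hat\bx:=\mathbf 0$ if there is none. This decision is always feasible for \eqref{eq:surrogate}. For an independent $\ba\sim P^*$, the total probability of violation is:
\[
\Pr(\ba^\intercal\hat\bx>0)=q\left(1-\left(1-(1-q)^N\right)^n\right),
\]
which exceeds $\alpha$ for large $n$. Therefore, no proof can extend the guarantee, with these constants, to all feasible decisions chosen from the same data.

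\section{Conclusion}

We proved the guarantee of \cite{czb} by bounding two moments of one standardized prediction error. These moments are constant over the family of distributions, so a symmetry available only at the sampling distribution controls the whole family. The argument needs no confidence region and gives smaller margins at every admissible sample size. A remaining question is how small the margins can be for decisions optimized on the same samples, where Section \ref{sec:example} shows that the dimension or the shape of the support must play a role.

\appendix

\section{Proof of Lemma \ref{lem:known}}\label{app:known}

Let $\mu:=\bmu^{*\intercal}\bx$ and $\sigma:=\sqrt{\bx^\intercal\bS^*\bx}$. If $\sigma=0$, then $\ba^\intercal\bx=\mu$ almost surely under every distribution in the family, and the claim follows. Suppose $\sigma>0$. If $\mu+k\sigma\le0$, then \eqref{eq:cantelli} applied to $(\ba^\intercal\bx-\mu)/\sigma$ gives \eqref{eq:drcc}.

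If $\mu+k\sigma>0$, choose $q\in(\alpha,1)$ so close to $\alpha$ that $z:=\sqrt{(1-q)/q}$ satisfies $\mu+z\sigma>0$. Let $Z$ equal $z$ with probability $q$ and $-1/z$ otherwise, so that it has mean zero and variance one. Draw $\mathbf b\sim P^*$ independently of $Z$, and set:
\[
W:=(\mathbf b^\intercal\bx-\mu)/\sigma,\qquad
\mathbf u:=\bS^*\bx/\sigma,\qquad
\ba:=(\mathbf b-W\mathbf u)+Z\mathbf u.
\]
Both $W$ and $Z$ have mean zero and variance one and are uncorrelated with $\mathbf b-W\mathbf u$. Hence, $\ba$ has the same mean and covariance as $\mathbf b$. But $\ba^\intercal\bx=\mu+\sigma Z$ is positive with probability at least $q>\alpha$, so \eqref{eq:drcc} fails. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

(i) Put $v_i:=\ba_i^\intercal\bx$, $v:=\ba^\intercal\bx$, and $r:=r(\bx)$. The $v_i$ lie in an interval of length $2r$, and $v$ has the same mean and variance as they do. If $r=0$, then this variance is zero and $v=\hat\bmu_N^\intercal\bx=G_N(\bx)$ almost surely. Otherwise, Lemma \ref{lem:key} applies with $\hat\mu=\hat\bmu_N^\intercal\bx$ and $\hat\sigma^2=\bx^\intercal\hat\bS_N\bx$. Together with \eqref{eq:cantelli}, it gives:
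\begin{equation}\label{eq:tail}
\Pr\left(v>\hat\mu+\frac s{\sqrt N}+ks\right)\le\Pr\left(T-\E[T]>k\right)\le\alpha.
\end{equation}
Condition \eqref{eq:size} gives $\kappa_N\ge1$ and $N^{1/p}>3$, so $\phi_N\ge3/\sqrt N\ge2/N$. Also, $\hat\sigma^2\le r^2$, because every sample is within $r$ of the midpoint of the interval, and hence $s\le3r$. Therefore:
\begin{equation}\label{eq:compare}
\hat\mu+\frac s{\sqrt N}+ks\le\hat\mu+\phi_Nr+\kappa_Nk\sqrt{\hat\sigma^2+2\phi_Nr^2}=G_N(\bx),
\end{equation}
and \eqref{eq:guarantee} follows.

(ii) As $N\to\infty$, we have $\kappa_N\to1$ and, since $p>2$, $\phi_N\to0$. By the strong law of large numbers, $\hat\bmu_N\to\bmu^*$ and $\hat\bS_N\to\bS^*$ almost surely. The square root is uniformly continuous on $[0,\infty)$, so $G_N\to G$ uniformly wherever $\|\bx\|_2$ and $r(\bx)$ are bounded. Lemma \ref{lem:known} identifies the limiting constraint with \eqref{eq:drcc}. \qed

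\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Averaging over $v$ first gives:
\begin{equation}\label{eq:moments}
\E[T]=\E\left[\frac{\mu-\hat\mu}s\right],\qquad
\E[T^2]=\E\left[\frac{\sigma^2+(\mu-\hat\mu)^2}{s^2}\right].
\end{equation}
These expressions are the same for every admissible $v$. We may therefore take $v=v_0$, one more independent sample from the distribution of the $v_i$. Let $\bar v$ be the average of $v_0,\dots,v_N$.

For any $m$ numbers, the sum of the squared pairwise differences equals $m$ times the sum of the squared deviations from their average. Using this for $m=N+1$ and then for $m=N$:
\[
(N+1)\sum_{i=0}^N(v_i-\bar v)^2=\sum_{0\le i<j\le N}(v_i-v_j)^2=N^2\hat\sigma^2+\sum_{j=1}^N(v_0-v_j)^2\le N^2s^2,
\]
where the last step uses $|v_0-v_j|\le2r$. Since $N(v_0-\hat\mu)=(N+1)(v_0-\bar v)$, it follows that:
\[
T^2=\frac{(N+1)^2(v_0-\bar v)^2}{N^2s^2}\le(N+1)\,\frac{(v_0-\bar v)^2}{\sum_{i=0}^N(v_i-\bar v)^2},
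\]
with $0/0$ read as $0$. The $N+1$ ratios $(v_j-\bar v)^2/\sum_i(v_i-\bar v)^2$ are identically distributed and sum to at most one. Hence, $\E[T^2]\le1$.

Finally, \eqref{eq:moments} and the Cauchy--Schwarz inequality give:
\[
(\E[T])^2\le\E[(\mu-\hat\mu)^2]\,\E[s^{-2}]=\frac1N\,\E\left[\frac{\sigma^2}{s^2}\right]\le\frac{\E[T^2]}N\le\frac1N.
\]
\qed

\end{document}
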